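\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Reach}{Reach}
\DeclareMathOperator{\Obs}{Obs}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
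\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\At}{\widetilde{A}}
\newcommand{\Bt}{\widetilde{B}}
\newcommand{\Ct}{\widetilde{C}}
\newcommand{\As}{A_{\mathrm{ss}}}
\newcommand{\An}{A_{\mathrm{nil}}}
\newcommand{\bis}{\cong_{\mathrm{b}}}
\newcommand{\chain}{\cong_{\mathrm{c}}}

\begin{document}

\begin{abstract}
We study equivalence via stochastic bisimulation, as defined by Pola, Manes, van der Schaft and Di Benedetto through total subspace relations, for discrete--time linear control systems with possibly degenerate Gaussian disturbances. Their geometric conditions test a given relation, assumed to be invariant. We show that invariance is automatic and we eliminate the relation: two systems are equivalent if and only if explicit rank conditions hold for some orthogonal transformation of the disturbance. For rational data, equivalence is decidable in polynomial time if the number of disturbance channels is fixed, or if one of the state matrices is diagonalizable over $\mathbb{C}$. In general it is complete for the existential theory of the reals, hence NP--hard, even for stable systems with Jordan blocks of size at most two. The notion turns out not to be transitive, and we characterize its transitive closure. For both notions we give a formula for the minimal state dimension of every system, with no spectral assumption.
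\end{abstract}

\title[Deciding Stochastic Bisimulation of Linear Control Systems]{Deciding Stochastic Bisimulation of Discrete--Time Linear Control Systems:\\ Geometric Conditions, Complexity and Minimal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}\label{sec1}

Bisimulation allows one model of computation to be replaced by another, usually smaller, for the purposes of verification and design. It was introduced for concurrent processes and extended to probabilistic transition systems in \cite{LS}. For linear control systems with deterministic or non--deterministic dynamics, the theory of \cite{Pappas,Schaft} answers three questions by linear algebra:
\begin{itemize}
\item (Q1) Is a given relation a bisimulation between two systems?
\item (Q2) Are two given systems bisimilar?
\item (Q3) How small can a system bisimilar to a given one be?
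\end{itemize}

Pola, Manes, van der Schaft and Di Benedetto \cite{PMSD} defined stochastic bisimulation for linear systems with possibly degenerate Gaussian disturbances; see also the journal paper \cite{PMSD18} and the continuous--time counterpart \cite{PMSDct}.\footnote{Statement numbers and comparisons refer to the arXiv version \cite{PMSD}. Of \cite{PMSD18,PMSDct} we have consulted only the abstracts.} Their main result, \cite[Theorem 4.11]{PMSD}, answers (Q1) for total relations that are invariant under the dynamics. They address (Q2) when the disturbances reach the whole state spaces \cite[Corollary 4.13]{PMSD}. They address (Q3) under assumptions on the generalized eigenspaces of the state matrix \cite[Theorems 5.11 and 5.12]{PMSD}. They also identify the obstacle in the general case: a sum of stochastic bisimulation relations need not be one \cite[Example 5.10]{PMSD}, so there may be no largest relation to compute.

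This paper answers the three questions for all systems of that class, with relations that are total subspaces, as in their definition of equivalence.
\begin{itemize}
\item For (Q1), the invariance hypothesis is a consequence of the definition (Proposition \ref{prop:rel}).
\item For (Q2), our main result (Theorem \ref{thm:main}) gives necessary and sufficient rank conditions in which no relation appears. The only unknown is an $l\times l$ orthogonal matrix, where $l$ is the number of disturbance channels. For rational data, equivalence is decidable in polynomial time when $l$ is fixed or when one state matrix is diagonalizable over $\mathbb{C}$ (Theorem \ref{thm:poly}). When $l$ is unbounded and Jordan blocks of size two are allowed, it is $\exists\Real$--complete (Theorem \ref{thm:hard}).
\item For (Q3), we give a formula for the minimal dimension and a construction attaining it, which takes polynomial time for rational data (Theorem \ref{thm:minb}).
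\end{itemize}
We also find that equivalence via stochastic bisimulation is not transitive. Its transitive closure is reached with one intermediate system (Theorem \ref{thm:chain}), is decidable in polynomial time for rational data (Corollary \ref{cor:chain}), and has its own minimal dimension, which can be much smaller (Theorem \ref{thm:minc}).

Section \ref{sec2} fixes the notation and Section \ref{sec3} states the equivalence notions. Sections \ref{sec4}, \ref{sec5} and \ref{sec6} treat geometric conditions, complexity and model reduction. Section \ref{sec7} relates the results to earlier work, and Section \ref{sec8} concludes.

\section{Notation and preliminary definitions}\label{sec2}

For a relation $\cR\subseteq\cX_1\times\cX_2$, the image of $X_1\subseteq\cX_1$ is written $\cR(X_1)$ and the preimage of $X_2\subseteq\cX_2$ is written $\cR^{-1}(X_2)$. The relation is \emph{total} if it projects onto both factors. A subspace $\cR\subseteq\Real^{n_1}\times\Real^{n_2}$ of codimension $r$ is total exactly when
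\begin{equation}\label{eq:R}
\cR=\ker\begin{bmatrix}R_1&-R_2\end{bmatrix},\qquad R_i\in\Real^{r\times n_i},\quad \rank R_1=\rank R_2=r;
\end{equation}
see \cite[Proposition 4.1]{PMSD}. Spaces of dimension zero are allowed. We write $\col(X,Y)$ for $X$ stacked above $Y$. For $A\in\Real^{n\times n}$ we put $\Reach(A,G)=[G\ AG\ \cdots\ A^{n-1}G]$ and $\Obs(A,C)=\Reach(A^T,C^T)^T$. The orthogonal group is $\mathrm{O}(l)$. We use the standard fact that, for $X,Y\in\Real^{r\times l}$,
\begin{equation}\label{eq:orth}
XX^T=YY^T\iff X=YH\text{ for some }H\in\mathrm{O}(l).
\end{equation}

A \emph{module} is a finite--dimensional real vector space $M$ with a linear operator, through which the polynomial ring $\Real[s]$ acts. Submodules are the invariant subspaces, and module maps are the linear maps that intertwine the operators. The letter $f$ always denotes a monic irreducible real polynomial, and $M[f]=\{x\in M\mid fx=0\}$.

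In statements on complexity, all data are rational numbers written in binary and time is measured on a Turing machine. The class $\exists\Real$ consists of the problems that reduce in polynomial time to the truth of an existential first--order sentence over the ordered field $\Real$. It contains NP. We use two published results.
\begin{itemize}
\item[(F1)] First--order sentences over $\Real$ with a fixed number of variables, and with integer polynomials given by all their coefficients, are decidable in polynomial time \cite{Collins,Renegar}.
\item[(F2)] It is $\exists\Real$--complete to decide whether a system of equations of the forms $x_a=1$, $x_a+x_b=x_c$ and $x_ax_b=1$ has a solution with all variables in $[1/2,2]$ \cite{AAM}.
\end{itemize}

\section{Equivalence notions}\label{sec3}

Consider, for $i=1,2$ and $t\in\mathbb{N}$, the systems
\begin{equation}\label{eq:sys}
\Sigma_i:\left\{
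\begin{aligned}
x_i(t+1)&=A_ix_i(t)+B_iu(t)+G_iw_i(t),\\
y_i(t)&=C_ix_i(t)+\nu_i(t),
\end{aligned}\right.
\end{equation}
with state in $\cX_i=\Real^{n_i}$, deterministic input in $\Real^m$ and output in $\Real^p$. The sequences $w_i$ and $\nu_i$ are white, Gaussian and mutually independent. The vector $w_i(t)$ has mean $\mu_i$ and covariance $I_l$, while $\nu_i(t)$ has mean zero and covariance $\Psi_i$. A common value of $l$ can always be obtained by appending zero columns to $G_1$ or $G_2$. Put
\[
b_i=G_i\mu_i,\quad W_i=G_iG_i^T,\quad \cG_i=\im\Reach(A_i,G_i),\quad \cN_i=\ker\Obs(A_i,C_i).
\]
For a fixed initial state and input, the support of $x_i(t)$ lies in a translate of $\cG_i$, and it fills this translate when $t\ge n_i$.

The following is \cite[Definition 3.6]{PMSD} for total relations.

\begin{definition}\label{def:bis}
A total subspace $\cR\subseteq\cX_1\times\cX_2$ is a \emph{total stochastic bisimulation relation} if, whenever the two systems start from a pair in $\cR$ and receive the same input, the following hold for all $t\in\mathbb{N}$ and all Borel sets $X_i\subseteq\cX_i$:
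\begin{itemize}
\item[(i)] $\Prob(x_1(t)\in X_1)=\Prob\big(x_2(t)\in\cR(X_1\cap\supp x_1(t))\big)$;
\item[(ii)] $\Prob(x_2(t)\in X_2)=\Prob\big(x_1(t)\in\cR^{-1}(X_2\cap\supp x_2(t))\big)$;
\item[(iii)] the processes $y_1$ and $y_2$ have the same law.
\end{itemize}
If such a relation exists, we write $\Sigma_1\bis\Sigma_2$ and call the systems \emph{equivalent via stochastic bisimulation}.
\end{definition}

The sets on the right of (i) and (ii) are analytic, hence measurable for the completed laws. The relation $\bis$ is reflexive and symmetric. We keep its established name although it is not transitive.

\begin{example}\label{ex:nontrans}
Let all outputs be zero and let $w$ be scalar with mean zero. Consider the planar system and the scalar systems
\[
\Sigma:\ x(t+1)=\col(w(t),u(t)),\qquad \Sigma^c:\ z(t+1)=cu(t)+w(t),\quad c\ge0 .
\]
We apply Proposition \ref{prop:rel} below. The matrices $R_1=[1\ \ c]$ and $R_2=1$ satisfy its conditions, so $\Sigma\bis\Sigma^c$ for every $c$. Between $\Sigma^c$ and $\Sigma^{c'}$, condition $(h_5)$ forces $R_1$ and $R_2$ to be nonzero scalars. Then $(h_3)$ gives $|R_1|=|R_2|$, and $(h_1)$ gives $c=c'$. Moreover, $(h_5)$ shows that no system of dimension zero is equivalent to $\Sigma$. Thus $\Sigma$ has a continuum of minimal models, no two of which are equivalent via stochastic bisimulation.
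\end{example}

\begin{definition}
Two systems are \emph{chain equivalent}, written $\Sigma_1\chain\Sigma_2$, if they are the ends of a finite sequence of systems of the form \eqref{eq:sys} whose consecutive members are related by $\bis$.
\end{definition}

Both notions preserve the part of a system that is reached by the disturbance, in the following sense.

\begin{definition}
A \emph{noise isomorphism} is a linear bijection $\varphi:\cG_1\to\cG_2$ such that $\varphi A_1=A_2\varphi$ and $C_2\varphi=C_1$ on $\cG_1$, $\varphi b_1=b_2$, and $(\varphi G_1)(\varphi G_1)^T=W_2$.
\end{definition}

\section{Geometric conditions}\label{sec4}

We regard $\cX_1$ and $\cX_2$, and hence $\cG_i$ and $\cN_i$, as subspaces of $\cX_1\times\cX_2$. Put
\[
\At=\diag(A_1,A_2),\quad \Bt=\col(B_1,B_2),\quad \tilde b=\col(b_1,b_2),\quad \Ct=\begin{bmatrix}C_1&-C_2\end{bmatrix}.
\]
For $H\in\mathrm{O}(l)$, define the $\At$--invariant subspaces
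\begin{align*}
\cO&=\ker\Obs(\At,\Ct), & \cV_0&=\im\Reach\big(\At,[\Bt\ \ \tilde b]\big),\\
\Gamma_H&=\im\Reach\big(\At,\col(G_1,G_2H)\big), & \cV_H&=\cV_0+\Gamma_H .
\end{align*}
Note that $\cO\cap\cX_i=\cN_i$, and that the projections of $\Gamma_H$ on the two factors are $\cG_1$ and $\cG_2$.

\subsection{Some technical lemmas}

Totality asks a relation to be large, while conditions (i) and (ii) will ask it to avoid $\cG_1$ and $\cG_2$. The first lemma says when demands of these two kinds can be met by one invariant subspace.

\begin{lemma}\label{lem:module}
Let $K,L_1,L_2$ be submodules of a module $M$. For $j\ge0$ put
\begin{align*}
\kappa(f,j)&=\dim(K\cap M[f]\cap f^jM),\\
\rho_i(f,j)&=\dim(f^jL_i+f^{j+1}M)-\dim f^{j+1}M .
\end{align*}
A submodule $U$ with
\begin{equation}\label{eq:U}
U\cap K=\{0\},\qquad U+L_1=U+L_2=M
\end{equation}
exists if and only if $\kappa(f,j)\le\rho_i(f,j)$ for all $f$, $j$ and $i=1,2$. In that case the least codimension of such a submodule is $\sum_{f,j}\kappa(f,j)$.
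\end{lemma}

\begin{proof}
(Necessity) Let $U$ satisfy \eqref{eq:U} and put $Z=M/U$. The rank--nullity formula for the surjection $f:f^jZ\to f^{j+1}Z$ gives
\[
z(f,j):=\dim(Z[f]\cap f^jZ)=\dim(f^jZ/f^{j+1}Z).
\]
The sum of these numbers over $j$ is the dimension of the $f$--primary component of $Z$, so $\sum_{f,j}z(f,j)=\dim Z$. The quotient map is injective on $K$, whence $\kappa(f,j)\le z(f,j)$. It maps $L_i$ onto $Z$, so it induces a surjection of $(f^jL_i+f^{j+1}M)/f^{j+1}M$ onto $f^jZ/f^{j+1}Z$. Hence $z(f,j)\le\rho_i(f,j)$. This proves the inequalities and the lower bound on the codimension.

(Sufficiency) Every submodule is the direct sum of its primary components. The numbers $\kappa(f,j)$ and $\rho_i(f,j)$ depend only on the $f$--primary components, because $f$ acts invertibly on the others. We may therefore assume that $M$ is $f$--primary. Write
\[
M=\bigoplus_a\Real[s]\,e_a,
\]
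where $e_a$ has annihilator $(f^{d_a})$ and $d_1\ge d_2\ge\cdots\ge1$. Let $\mathbb{F}$ be the field $\Real[s]/(f)$ and let $\delta=\deg f$. For each $j$, the indices $a$ with $d_a>j$ form an initial segment. We construct a module $Z$ and three module maps $M\to Z$, one for each requirement in \eqref{eq:U}, and then combine them.

The vectors $f^{d_a-1}e_a$ form an $\mathbb{F}$--basis of $M[f]$, and those with $d_a>j$ span $M[f]\cap f^jM$. By Gaussian elimination, $K\cap M[f]$ has an $\mathbb{F}$--basis whose members have their \emph{last} nonzero coordinates in distinct positions. Let $I$ be the set of these positions. Then
\begin{equation}\label{eq:I}
\kappa(f,j)=\delta\cdot\#\{a\in I\mid d_a>j\}.
\end{equation}
Put $Z=\bigoplus_{a\in I}\Real[s]\,e_a$, so that $\dim Z=\sum_j\kappa(f,j)$. The coordinate projection $\theta_0:M\to Z$ is injective on $K\cap M[f]$. Every nonzero submodule of $K$ contains a nonzero element of $M[f]$, so $\theta_0$ is injective on $K$.

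The classes of the $e_a$ form an $\mathbb{F}$--basis of $M/fM$. The classes of the $f^je_a$ with $d_a>j$ form a basis of $f^jM/f^{j+1}M$. In these bases, multiplication by $f^j$ is the projection on the coordinates with $d_a>j$. Choose a basis of the image of $L_i$ in $M/fM$ whose members have their \emph{first} nonzero coordinates in distinct positions, and let $J_i$ be the set of these positions. Then this image projects onto $\mathbb{F}^{J_i}$, and
\begin{equation}\label{eq:J}
\rho_i(f,j)=\delta\cdot\#\{a\in J_i\mid d_a>j\}.
\end{equation}
By \eqref{eq:I}, \eqref{eq:J} and the hypothesis, sending the $k$--th smallest element of $I$ to the $k$--th smallest element of $J_i$ defines an injection $\sigma_i:I\to J_i$ with $d_{\sigma_i(a)}\ge d_a$. Hence there is a module map $\theta_i:M\to Z$ that sends $e_{\sigma_i(a)}$ to $e_a$ for $a\in I$ and the other generators to zero. It satisfies $\theta_i(L_i)+fZ=Z$. Iterating this equality and using that $f$ is nilpotent on $Z$, we get $\theta_i(L_i)=Z$.

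By Lagrange interpolation there are module maps $\theta(\tau):M\to Z$, depending polynomially on $\tau\in\Real$, with $\theta(k)=\theta_k$ for $k=0,1,2$. Consider the three properties that $\theta(\tau)$ is injective on $K$, maps $L_1$ onto $Z$, and maps $L_2$ onto $Z$. Each holds for one value of $\tau$. A minor witnessing it there is a nonzero polynomial in $\tau$, so each holds for all but finitely many $\tau$. Choose $\tau$ for which all three hold. Then $U=\ker\theta(\tau)$ satisfies \eqref{eq:U} and has codimension $\dim Z$.
\end{proof}

Conditions $(h_0)$--$(h_5)$ below are those of \cite[Theorem 4.11]{PMSD}, where $(h_0)$ is a hypothesis. The new point is that $(h_0)$ is necessary. We include a full proof, since everything else rests on it.

\begin{proposition}\label{prop:rel}
A total subspace $\cR$ as in \eqref{eq:R} is a stochastic bisimulation relation if and only if $\Psi_1=\Psi_2$ and
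\begin{align*}
&(h_0)\ \ \At\cR\subseteq\cR, &&(h_1)\ \ R_1B_1=R_2B_2,\\
&(h_2)\ \ R_1b_1=R_2b_2, &&(h_3)\ \ R_1W_1R_1^T=R_2W_2R_2^T,\\
&(h_4)\ \ \cR\subseteq\ker\Ct, &&(h_5)\ \ \cG_i\cap\ker R_i=\{0\},\quad i=1,2.
\end{align*}
These six conditions hold if and only if, for some $H\in\mathrm{O}(l)$,
\begin{equation}\label{eq:sandwich}
\At\cR\subseteq\cR,\qquad \cV_H\subseteq\cR\subseteq\cO,\qquad \cR\cap\cG_1=\cR\cap\cG_2=\{0\}.
\end{equation}
When they hold, $\cR\cap(\cG_1\times\cG_2)$ is the graph of a noise isomorphism.
\end{proposition}

\begin{proof}
(Necessity) We first argue as in \cite[Lemma 4.3]{PMSD}. For a Borel set $X\subseteq\Real^r$ we have $\cR(R_1^{-1}X)\subseteq R_2^{-1}X$, so (i) gives $\Prob(R_1x_1(t)\in X)\le\Prob(R_2x_2(t)\in X)$. The same holds for the complement of $X$. Hence $R_1x_1(t)$ and $R_2x_2(t)$ have the same law. At $t=1$, equality of covariances is $(h_3)$, and equality of means reads
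\[
R_1(A_1x_1+B_1u+b_1)=R_2(A_2x_2+B_2u+b_2),\qquad (x_1,x_2)\in\cR,\ u\in\Real^m .
\]
The constant terms give $(h_2)$, the terms in $u$ give $(h_1)$, and the remaining terms give $(h_0)$. Condition (iii) at $t=0$ gives $(h_4)$ and $\Psi_1=\Psi_2$.

Suppose $0\ne v\in\cG_1\cap\ker R_1$. Take $t\ge n_1$, and let $\bar x$ and $S=\bar x+\cG_1$ be the mean and the support of $x_1(t)$. The half--space $X_1=\{x\mid v^T(x-\bar x)\ge0\}$ has probability $1/2$. Every point of $S$ can be moved along $v$ into $X_1\cap S$, so $\cR(X_1\cap S)=\cR(S)$. By (i), the sets $X_1$ and $S$ then have the same probability, a contradiction. The case $i=2$ is symmetric, and $(h_5)$ follows.

(Sufficiency) Conditions $(h_0)$ and $(h_4)$ are equivalent to the existence of matrices $\bar A$ and $\bar C$ with
\begin{equation}\label{eq:bar}
R_iA_i=\bar AR_i,\qquad C_i=\bar CR_i,\qquad i=1,2.
\end{equation}
By \eqref{eq:bar} and $(h_1)$--$(h_3)$, the processes $z_i=R_ix_i$ start at the same point and obey the same recursion with equally distributed white noise. They therefore have the same law, which with $\Psi_1=\Psi_2$ gives (iii). By $(h_5)$, $R_1$ is injective on $S=\supp x_1(t)$. Thus
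\begin{align*}
\Prob(x_1(t)\in X_1)&=\Prob\big(z_1(t)\in R_1(X_1\cap S)\big)\\
&=\Prob\big(z_2(t)\in R_1(X_1\cap S)\big)=\Prob\big(x_2(t)\in\cR(X_1\cap S)\big).
\end{align*}
This is (i), and (ii) is symmetric.

By \eqref{eq:orth}, $(h_3)$ says that $\im\col(G_1,G_2H)\subseteq\cR$ for some $H\in\mathrm{O}(l)$. Since $\cO$ is the largest invariant subspace of $\ker\Ct$, the reformulation \eqref{eq:sandwich} follows. Finally, $\cR\cap(\cG_1\times\cG_2)$ contains $\Gamma_H$, so it projects onto both $\cG_i$, and it meets both trivially. It is therefore the graph of a bijection $\varphi$, and $\varphi G_1=G_2H$. The other properties of a noise isomorphism come from $(h_0)$, $(h_2)$ and $(h_4)$.
\end{proof}

\begin{lemma}\label{lem:corr}
Suppose that $\Psi_1=\Psi_2$ and that $\cO$ is total. Let $H\in\mathrm{O}(l)$ and let $\cV$ be an $\At$--invariant subspace with $\cV_H\subseteq\cV\subseteq\cO$ and $\cV\cap\cG_1=\cV\cap\cG_2=\{0\}$. In the module $M=\cO/\cV$, let $L_i$ be the image of $\cN_i$. Then $\cG_1\cap\cN_1$ and $\cG_2\cap\cN_2$ have the same image $K\subseteq L_1\cap L_2$. Moreover, $\cR\mapsto\cR/\cV$ is a bijection from the total stochastic bisimulation relations containing $\cV$ to the submodules satisfying \eqref{eq:U}.
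\end{lemma}

\begin{proof}
Given $g_1\in\cG_1\cap\cN_1$, choose $g_2\in\cG_2$ with $(g_1,g_2)\in\Gamma_H\subseteq\cV$. Both $(g_1,g_2)$ and $(g_1,0)$ lie in $\cO$, so $g_2\in\cN_2$. Also $(g_1,0)\equiv(0,-g_2)$ modulo $\cV$. Together with the symmetric argument, this proves the first claim.

Let $\cR$ be invariant with $\cV\subseteq\cR\subseteq\cO$, and put $U=\cR/\cV$. The quotient map sends $\cR\cap\cG_i=\cR\cap\cG_i\cap\cN_i$ bijectively onto $U\cap K$. The projections of $\cO$ on $\cX_1$ and $\cX_2$ are onto, with kernels $\cN_2$ and $\cN_1$. Hence $\cR$ is total if and only if $\cR+\cN_1=\cR+\cN_2=\cO$, that is, $U+L_1=U+L_2=M$. Proposition \ref{prop:rel} now gives the second claim.
\end{proof}

\subsection{Geometric conditions for stochastic bisimulation equivalence}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\Sigma_1$ and $\Sigma_2$ be any two systems as in \eqref{eq:sys}. Then $\Sigma_1\bis\Sigma_2$ if and only if
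\begin{itemize}
\item[$(c_0)$] $\Psi_1=\Psi_2$ and $\cO$ is total,
\end{itemize}
and there is $H\in\mathrm{O}(l)$ such that
\begin{itemize}
\item[$(c_1)$] $\cV_H\subseteq\cO$;
\item[$(c_2)$] $\cV_H\cap\cG_1=\cV_H\cap\cG_2=\{0\}$;
\item[$(c_3)$] for every monic irreducible real factor $f$ of the characteristic polynomial of $\At$, every $0\le j<n_1+n_2$ and $i=1,2$,
\begin{equation}\label{eq:c3}
\dim\big(\cG_1\cap\ker f(\At)\cap\cF_j\big)\le\dim\big(f(\At)^j\cN_i+\cF_{j+1}\big)-\dim\cF_{j+1},
\end{equation}
where $\cF_j=f(\At)^j\cO+\cV_H$.
\end{itemize}
For such an $H$, the largest dimension of a total stochastic bisimulation relation containing $\cV_H$ is $\dim\cO$ minus the sum over $f$ and $j$ of the left sides of \eqref{eq:c3}.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:rel}, every total stochastic bisimulation relation contains some $\cV_H$, and then $(c_0)$--$(c_2)$ hold. So fix $H$ and assume $(c_0)$--$(c_2)$. We must show that such a relation containing $\cV_H$ exists exactly when $(c_3)$ holds.

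Apply Lemma \ref{lem:corr} with $\cV=\cV_H$. The preimage of $f^jM$ in $\cO$ is $\cF_j$. Hence the right side of \eqref{eq:c3} is $\rho_i(f,j)$. By $(c_2)$, the quotient map is a module isomorphism from $\cG_1\cap\cO=\cG_1\cap\cN_1$ to $K$. Hence the left side of \eqref{eq:c3} is $\kappa(f,j)$. For the pairs $(f,j)$ not listed in $(c_3)$ we have $M[f]\cap f^jM=\{0\}$, so $\kappa(f,j)=0$. Both assertions now follow from Lemma \ref{lem:module}.
\end{proof}

For a scalar disturbance only $H=\pm1$ has to be tried, and the theorem is a finite list of rank tests. Condition $(c_3)$ does not follow from the others.

\begin{example}
Let $B_i=0$, $\mu_i=0$, $\Psi_i=0$ and
\[
A_1=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad A_2=\begin{bmatrix}0&0\\0&0\end{bmatrix},\quad G_i=\begin{bmatrix}1\\0\end{bmatrix},\quad C_i=\begin{bmatrix}0&1\end{bmatrix}.
\]
Here $\cO$ consists of the pairs with equal second coordinates, and $\cV_H$ is spanned by $(1,0,H,0)$. So $(c_0)$--$(c_2)$ hold for $H=\pm1$. For $f=s$ we get $\cF_0=\cO$ and $\cF_1=\cN_1+\cN_2$. At $j=0$, inequality \eqref{eq:c3} reads $1\le0$. Hence $\Sigma_1\not\bis\Sigma_2$.
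\end{example}

\subsection{Geometric conditions for chain equivalence}

\begin{theorem}\label{thm:chain}
The following are equivalent:
\begin{itemize}
\item[(a)] $\Sigma_1\chain\Sigma_2$;
\item[(b)] $\Sigma_1\bis\Sigma_3\bis\Sigma_2$ for some system $\Sigma_3$ of dimension at most $n_1+n_2$;
\item[(c)] $(c_0)$ holds, $\im\Bt\subseteq\cO$, and a noise isomorphism exists.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (b) implies (a).

Totality of $\cO$ says that the two systems have the same set of free responses $(C_iA_i^tx)_{t\ge0}$. The inclusion $\im\Bt\subseteq\cO$ says that $C_1A_1^tB_1=C_2A_2^tB_2$ for all $t$. Noise isomorphisms can be composed. Thus (c) is a transitive relation between systems. It contains $\bis$ by Proposition \ref{prop:rel}, so (a) implies (c).

Assume (c), with noise isomorphism $\varphi$. The graph of $\varphi$ is invariant and lies in $\ker\Ct$, hence in $\cO$. Define $\Sigma_3$ on the state space $\cO$ by
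\[
A_3=\At|_{\cO},\quad B_3=\Bt,\quad G_3=\col(G_1,\varphi G_1),\quad C_3(x_1,x_2)=C_1x_1=C_2x_2,
\]
with $\mu_3=\mu_1$ and $\Psi_3=\Psi_1$. Then $\cG_3$ is the graph of $\varphi$ and $b_3=\tilde b$. Each projection $\pi_i:\cO\to\cX_i$ is onto and is injective on $\cG_3$. It satisfies $\pi_iA_3=A_i\pi_i$, $\pi_iB_3=B_i$, $\pi_ib_3=b_i$, $(\pi_iG_3)(\pi_iG_3)^T=W_i$ and $C_3=C_i\pi_i$. By Proposition \ref{prop:rel}, its graph is a total stochastic bisimulation relation between $\Sigma_3$ and $\Sigma_i$. This proves (b).
\end{proof}

\section{Computational complexity}\label{sec5}

\subsection{Polynomial--time cases}

\begin{lemma}\label{lem:iso}
Given rational systems $\Sigma_1,\Sigma_2$ and a rational basis of a subspace $\cE\subseteq\cG_1\times\cG_2$, one can decide in polynomial time whether some noise isomorphism has a graph containing $\cE$.
\end{lemma}

\begin{proof}
We may assume $\dim\cG_1=\dim\cG_2=k$. Restrict all data to $\cG_i$, in rational coordinates. The Gramian $\Omega_i=\sum_{t<k}A_i^tW_i(A_i^t)^T$ is positive definite. Give $\cG_i$ the inner product $x^T\Omega_i^{-1}y$. A noise isomorphism satisfies $\varphi\Omega_1\varphi^T=\Omega_2$, so it is an isometry. For an isometry, the conditions on $W_i$ and $C_i$ are equivalent to
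\[
\varphi W_1\Omega_1^{-1}=W_2\Omega_2^{-1}\varphi,\qquad \varphi\Omega_1C_1^T=\Omega_2C_2^T .
\]
We therefore seek an isometry that intertwines two pairs of operators and maps each vector $v_{1,a}$ of a list to a prescribed vector $v_{2,a}$. The pairs $(v_{1,a},v_{2,a})$ come from the columns of $\Omega_iC_i^T$, from $b_i$, and from the basis of $\cE$.

Adjoin to each $\cG_i$ a unit vector $e$ orthogonal to it, and let the two operators vanish on $e$. Add the operators $x\mapsto\langle e,x\rangle e$ and $x\mapsto\langle e,x\rangle v_{i,a}$, and then add the adjoints of all these operators. This gives two lists of rational matrices. An isometry that intertwines the lists sends $e$ to $\pm e$, so up to sign it restricts to a solution. Conversely, every solution extends to such an isometry.

If an invertible map $X$ intertwines the lists, then $X^*X$ commutes with the first list, because the lists contain the adjoints. Hence $X(X^*X)^{-1/2}$ is an intertwining isometry. It remains to decide whether the two lists are isomorphic representations.

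Both representations are completely reducible, since orthogonal complements of invariant subspaces are invariant. Let $m_i(V)$ be the multiplicity of the irreducible representation $V$ in the $i$--th one. Let $h_{ii'}$ be the dimension of the space of intertwiners from the $i$--th to the $i'$--th. By Schur's lemma,
\[
h_{11}+h_{22}-2h_{12}=\sum_V\big(m_1(V)-m_2(V)\big)^2\dim\operatorname{End}(V).
\]
So the representations are isomorphic if and only if $h_{11}+h_{22}=2h_{12}$. Each $h_{ii'}$ is the nullity of a rational linear system of polynomial size.
\end{proof}

Theorem \ref{thm:chain} and Lemma \ref{lem:iso} with $\cE=\{0\}$ give the following.

\begin{corollary}\label{cor:chain}
For rational data, $\Sigma_1\chain\Sigma_2$ is decidable in polynomial time.
\end{corollary}

\begin{theorem}\label{thm:poly}
For rational data, $\Sigma_1\bis\Sigma_2$ is decidable in polynomial time in each of the following cases:
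\begin{itemize}
\item[(a)] the number $l$ of disturbance channels is fixed;
\item[(b)] at least one of $A_1,A_2$ is diagonalizable over $\mathbb{C}$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Proof of (a).} Condition $(c_0)$ is checked by linear algebra. In $(c_3)$ we may let $f$ range over all polynomials $s+\alpha$ and all polynomials $s^2+\alpha s+\beta$ with $\alpha^2<4\beta$, since the left side of \eqref{eq:c3} vanishes when $f(\At)$ is invertible.

Let $E$ be a basis matrix of $\cG_1\subseteq\cX_1\times\cX_2$, and let $\Phi$ be the spanning matrix of $\cF_j$ given by its definition. The left side of \eqref{eq:c3} equals
\[
\dim\cG_1+\rank\Phi-\rank\begin{bmatrix}E&\Phi\\ f(\At)E&0\end{bmatrix}.
\]
So each of the polynomially many requirements in $(c_1)$--$(c_3)$ is a linear equation or inequality in a bounded number of ranks. The matrices involved have polynomial size, and their entries are polynomials of degree $O(n_1+n_2)$ in $(H,\alpha,\beta)$.

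A real matrix $Y$ has rank at least $k$ if and only if the coefficient of $\tau^k$ in $\det(I+\tau Y^TY)$ is positive. As the number of variables is fixed, these coefficients can be expanded in polynomial time by interpolation. Listing the admissible values of the ranks turns each requirement into a formula of polynomial length. The criterion of Theorem \ref{thm:main} thus becomes a sentence $\exists H\,\forall\alpha\,\forall\beta\,(\cdots)$ of polynomial length in $l^2+2$ variables, and (F1) applies.

\emph{Proof of (b).} Suppose $A_1$ is diagonalizable over $\mathbb{C}$, so that its minimal polynomial $g$ is squarefree. Put $\cV'=\cV_0+\im g(\At)$. We claim that $\Sigma_1\bis\Sigma_2$ if and only if $(c_0)$ holds, $\cV'\subseteq\cO$, and the graph of some noise isomorphism contains $\cV'\cap(\cG_1\times\cG_2)$. By Lemma \ref{lem:iso}, the claim proves (b).

Let $\cR$ be a total stochastic bisimulation relation. From \eqref{eq:bar} we get $g(\bar A)R_1=0$. Hence $g(\bar A)=0$ and $R_2g(A_2)=0$. Thus $\cV'\subseteq\cR\subseteq\cO$, and Proposition \ref{prop:rel} supplies $(c_0)$ and the noise isomorphism.

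Conversely, assume the three conditions. Let $\Gamma$ be the graph of the noise isomorphism and put $\cV=\cV'+\Gamma\subseteq\cO$. By \eqref{eq:orth}, $\cV$ contains some $\cV_H$. Since $\cV\cap(\cG_1\times\cG_2)=\Gamma$, we have $\cV\cap\cG_i=\{0\}$, and Lemma \ref{lem:corr} applies. The module $M=\cO/\cV$ is annihilated by the squarefree polynomial $g$. Therefore $\kappa(f,j)=0$ for $j\ge1$. As $K\subseteq L_i$, we also have
\[
\kappa(f,0)=\dim K[f]\le\dim L_i[f]=\rho_i(f,0).
\]
Lemma \ref{lem:module} now yields the required relation.
\end{proof}

\subsection{The general case}

\begin{theorem}\label{thm:hard}
For rational data, deciding whether $\Sigma_1\bis\Sigma_2$ is $\exists\Real$--complete. It remains so when $B_i$, $C_i$, $\mu_i$ and $\Psi_i$ vanish, the eigenvalues of $A_i$ lie in $\{1/5,2/5,3/5,4/5\}$, and all Jordan blocks of $A_i$ have size at most two.
\end{theorem}

\begin{proof}
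(Membership) By Proposition \ref{prop:rel}, $\Sigma_1\bis\Sigma_2$ if and only if $\Psi_1=\Psi_2$ and, for some $r\le\min(n_1,n_2)$, there are real matrices $R_i,\bar A,\bar C,Y_i,Z_i$ satisfying \eqref{eq:bar}, $(h_1)$--$(h_3)$ and
\[
R_iY_i=I_r,\qquad Z_iR_i\Reach(A_i,G_i)=\Reach(A_i,G_i).
\]
The last two equations express totality and $(h_5)$. This is an existential sentence of polynomial length.

(Hardness) We reduce the problem in (F2) in three steps, each taking polynomial time.

\emph{Step 1: quadratic forms.} Introduce a variable $x_0$ and, for each original variable $x_a$, a variable $z_a$. Replace the three kinds of equation by
\[
(x_a-x_0)^2=0,\qquad (x_a+x_b-x_c)^2=0,\qquad x_ax_b-x_0^2=0,
\]
and add $(2x_a-x_0)(2x_0-x_a)-z_a^2=0$ for every $a$. If $x_0=0$, the added equations force all variables to vanish. If $x_0=1$, they are solvable in $z_a$ exactly when $x_a\in[1/2,2]$. We have thus obtained rational symmetric $d\times d$ matrices $Q_1,\dots,Q_q$, with $d\ge3$, such that the original instance is solvable if and only if
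\begin{equation}\label{eq:quad}
v^TQ_1v=\dots=v^TQ_qv=0\quad\text{for some unit vector }v\in\Real^d .
\end{equation}

\emph{Step 2: four inclusions of subspaces.} Let $E=\Real\times\Real^{d\times d}$ with the entrywise inner product. Let $J$ be the nilpotent Jordan block of size $d$, and define $D:E\to E$ by $D(\tau,X)=(\tau,XJ)$. Put
\[
\cT=\{(\tau,X)\in E\mid X=X^T,\ \tr X=(d-2)\tau,\ \tr(Q_aX)=\tau\tr Q_a\text{ for all }a\}.
\]
In $\Real^l=E\times E$, where $l=2(1+d^2)$, define
\begin{gather*}
\cS_1=\cT_1=E\times\{0\},\qquad \cS_2=\cT_2=\{(z,z)\mid z\in E\},\\
\cS_3=\cT_3=\{(z,Dz)\mid z\in E\},\qquad \cS_4=\Real(1,I_d)\times\{0\},\qquad \cT_4=\cT\times\{0\}.
\end{gather*}
We show that \eqref{eq:quad} is equivalent to
\begin{equation}\label{eq:incl}
H\cS_k\subseteq\cT_k,\quad k=1,\dots,4,\qquad\text{for some }H\in\mathrm{O}(l).
\end{equation}
For orthogonal $H$, the first two inclusions say that $H=\diag(H',H')$, and the third says that $H'D=DH'$. Then $H'$ preserves the two generalized eigenspaces $\Real\times\{0\}$ and $\{0\}\times\Real^{d\times d}$ of $D$. Being orthogonal, $H'$ also commutes with $D^T$, which maps $(\tau,X)$ to $(\tau,XJ^T)$. The matrices $J$ and $J^T$ generate the algebra $\Real^{d\times d}$. So on the second of these spaces $H'$ commutes with all right multiplications, and is therefore a left multiplication. Hence
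\[
H'(\tau,X)=(\varepsilon\tau,YX),\qquad\varepsilon=\pm1,\quad Y\in\mathrm{O}(d).
\]
Conversely, every such $H'$ gives the first three inclusions. Replacing $H$ by $-H$, we may take $\varepsilon=1$. The fourth inclusion then says that $(1,Y)\in\cT$. The symmetric orthogonal matrices of trace $d-2$ are exactly the reflections $Y=I_d-2vv^T$ with $\|v\|=1$, and for them $\tr(Q_aY)=\tr Q_a-2v^TQ_av$. This proves the equivalence.

\emph{Step 3: the systems.} Let $\lambda_k=k/5$. Define a system $\Theta_{\cS}$ with state $(\xi_k,\eta_k)_{k=1}^4\in\prod_k(\Real^l\times\cS_k)$ by
\[
\xi_k(t+1)=\lambda_k\xi_k(t)+\eta_k(t)+w(t),\qquad \eta_k(t+1)=\lambda_k\eta_k(t).
\]
The same centered disturbance $w$ enters all four blocks, and the input matrix and the output are zero. Define $\Theta_{\cT}$ in the same way from $\cT_1,\dots,\cT_4$. Let $\Sigma_2=\Theta_{\cT}$. Let $\Sigma_1$ be the product of $\Theta_{\cS}$ and the noise--free system $\zeta(t+1)=A_2\zeta(t)$ on $\cX_2$. In rational bases of the subspaces $\cS_k$ and $\cT_k$, these systems satisfy all the restrictions in the statement.

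Let $\iota_{i,k}\xi$ be the state of $\Sigma_i$ with $\xi_k=\xi$ and all other components zero. If $\ell_k$ is a polynomial equal to $1$ at $\lambda_k$ and to $0$ at the other three eigenvalues, then
\begin{equation}\label{eq:iota}
\iota_{i,k}=\ell_k(A_i)G_i .
\end{equation}
It follows that $\cG_i$ consists of the states whose only nonzero components are among the $\xi_k$.

Suppose \eqref{eq:incl} holds. Define $\pi:\cX_1\to\cX_2$ by
\[
\pi\big((\xi_k,\eta_k)_k,\zeta\big)=(H\xi_k,H\eta_k)_k+\zeta .
\]
This map is onto and is injective on $\cG_1$. It satisfies $\pi A_1=A_2\pi$ and $\pi G_1=G_2H$. Proposition \ref{prop:rel} with $R_1=\pi$ and $R_2=I$ gives $\Sigma_1\bis\Sigma_2$.

Conversely, let $\cR$ as in \eqref{eq:R} be a total stochastic bisimulation relation. By \eqref{eq:bar}, $\ker R_2$ is $A_2$--invariant. The spectrum of $A_2$ is real and all its eigenvectors lie in $\cG_2$, so $(h_5)$ forces $\ker R_2=\{0\}$. Put $\pi=R_2^{-1}R_1$. Then $\pi A_1=A_2\pi$, and $\pi G_1=G_2H$ for some $H\in\mathrm{O}(l)$ by $(h_3)$ and \eqref{eq:orth}. From \eqref{eq:iota} we get $\pi\iota_{1,k}=\iota_{2,k}H$. If $\xi\in\cS_k$, then $\iota_{1,k}\xi\in\im(A_1-\lambda_kI)$, and so $\iota_{2,k}H\xi\in\im(A_2-\lambda_kI)$. The $\xi_k$--component of every vector of the latter image lies in $\cT_k$. Hence $H\xi\in\cT_k$, which proves \eqref{eq:incl}.
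\end{proof}

In particular, unless $\mathrm{P}=\exists\Real$, no criterion that covers all systems can be evaluated in polynomial time.

\section{Model reduction}\label{sec6}

Let $\Sigma$ be a system as in \eqref{eq:sys}, of dimension $n$, with the index dropped. Call a subspace $\cU$ \emph{admissible} if $A\cU\subseteq\cU\subseteq\cN$ and $\cU\cap\cG=\{0\}$. For such a subspace, choose $R$ of full row rank with kernel $\cU$, and define $\bar A$ and $\bar C$ by $RA=\bar AR$ and $C=\bar CR$. The quotient $\Sigma_{/\cU}$ has matrices $\bar A$, $RB$, $RG$, $\bar C$ and the same $\mu$ and $\Psi$. Proposition \ref{prop:rel} gives $\Sigma\bis\Sigma_{/\cU}$, as in \cite[Theorem 5.5]{PMSD}. The problem is to find an admissible subspace of largest dimension.

Let $A=\As+\An$ be the Jordan--Chevalley decomposition. Thus $\As$ is diagonalizable over $\mathbb{C}$, $\An$ is nilpotent, and both are real polynomials in $A$. Put $\cK=\cG\cap\cN\cap\ker\An$. Consider the following linear conditions on $\Pi\in\Real^{n\times n}$:
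\begin{equation}\label{eq:Pi}
\im\Pi\subseteq\cK,\quad \Pi|_{\cK}=\mathrm{id},\quad \Pi\As=\As\Pi,\quad \Pi\An^j\cN\subseteq\An^j\cN\quad(0\le j<n).
\end{equation}
A minimal model is obtained by adding $\Pi x$ to the output and taking the observable part.

\begin{theorem}\label{thm:minb}
For every system $\Sigma$, the least dimension of a system $\Sigma'\bis\Sigma$ is
\begin{equation}\label{eq:nb}
n_{\mathrm b}=\rank\Obs(A,C)+\sum_{j=0}^{n-1}\dim\big(\cG\cap\ker\An\cap\An^j\cN\big).
\end{equation}
The conditions \eqref{eq:Pi} have a solution. For any solution, $\cU^*=\ker\Obs(A,\col(C,\Pi))$ is admissible and $\Sigma_{/\cU^*}$ has dimension $n_{\mathrm b}$. For rational data, such a quotient can be computed in polynomial time.
\end{theorem}

\begin{proof}
Write $\cK_j=\cK\cap\An^j\cN$. These are the subspaces appearing in \eqref{eq:nb}.

(Lower bound) Take a total stochastic bisimulation relation as in \eqref{eq:R}, with $\Sigma_1=\Sigma$ and $\Sigma_2=\Sigma'$. By \eqref{eq:bar} and $(h_5)$, $\cU=\ker R_1$ is admissible. Put $Z=\cN/\cU$. The dimension of $\Sigma'$ is at least $r=\rank\Obs(A,C)+\dim Z$. The matrix $\An$ induces a nilpotent operator $T$ on $Z$, so $\dim Z=\sum_j\dim(\ker T\cap T^jZ)$. Since $\cU\cap\cG=\{0\}$, the space $\cK_j$ embeds in $\ker T\cap T^jZ$. Hence $r\ge n_{\mathrm b}$.

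(Existence of $\Pi$) Inside an $\As$--invariant space, every $\As$--invariant subspace has an $\As$--invariant complement. Start with $\cY_n=\{0\}$. Suppose that $\cY_{j+1}$ is $\As$--invariant and $\An^{j+1}\cN=\cK_{j+1}\oplus\cY_{j+1}$. Then $\cY_{j+1}\cap\cK_j=\{0\}$, so $\cY_{j+1}$ extends to an $\As$--invariant $\cY_j$ with $\An^j\cN=\cK_j\oplus\cY_j$. Finally, extend $\cY_0$ to an $\As$--invariant complement of $\cK=\cK_0$ in $\Real^n$. The projection on $\cK$ along this complement satisfies \eqref{eq:Pi}.

(Upper bound) Let $\Pi$ satisfy \eqref{eq:Pi}. The matrix $\An$ is a polynomial in $A$, and $\Pi A^k=\sum_j\binom{k}{j}\As^{k-j}\Pi\An^j$. Therefore
\[
\cU^*=\{x\in\cN\mid \Pi\An^jx=0,\ 0\le j<n\}.
\]
As $\Pi\An^j$ maps $\cN$ into $\cK_j$, the codimension of $\cU^*$ in $\Real^n$ is at most $n_{\mathrm b}$. The subspace $\cU^*$ is $A$--invariant and lies in $\cN$. If $\cU^*\cap\cG$ were nonzero, it would contain a nonzero vector $x\in\ker\An$. Then $x\in\cK$, and $x=\Pi x=0$, a contradiction. So $\cU^*$ is admissible, and by the lower bound its codimension is exactly $n_{\mathrm b}$.

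(Computation) Let $\chi$ be the characteristic polynomial of $A$ and let $g=\chi/\gcd(\chi,\chi')$. By Hermite interpolation, $\As=h(A)$ for the unique polynomial $h$ of degree less than $n$ with $h\equiv s$ modulo $g$ and $h'\equiv0$ modulo $\chi/g$. Finding $h$, $\Pi$, $\cU^*$ and the quotient thus amounts to solving rational linear systems of polynomial size.
\end{proof}

\begin{theorem}\label{thm:minc}
For every system $\Sigma$, the least dimension of a system $\Sigma'\chain\Sigma$ is
\[
n_{\mathrm c}=\rank\Obs(A,C)+\dim(\cG\cap\cN).
\]
For rational data, such a system can be computed in polynomial time.
\end{theorem}

\begin{proof}
The first summand is the dimension of the space of free responses, and the second is preserved by noise isomorphisms. By Theorem \ref{thm:chain}, chain equivalent systems have the same $n_{\mathrm c}$. For every system $n_{\mathrm c}\le n$, so the lower bound follows.

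Choose a complement $\cY$ of $\cG\cap\cN$ in $\cN$, and a complement $\cX'\supseteq\cG$ of $\cY$ in $\Real^n$. Neither needs to be invariant. Let $\pi$ be the projection on $\cX'$ along $\cY$. Define $\Sigma'$ on $\cX'$, which has dimension $n_{\mathrm c}$, by
\[
A'=\pi A|_{\cX'},\quad B'=\pi B,\quad G'=G,\quad C'=C|_{\cX'},\quad\mu'=\mu,\quad\Psi'=\Psi .
\]
We have $\pi x-x\in\cN$ for all $x$, and $\cN$ is invariant. By induction, $(A')^t\pi x-A^tx\in\cN$, and so $C'(A')^t\pi=CA^t$. The two systems therefore have the same free responses, and $C'(A')^tB'=CA^tB$. Since $A'=A$ on $\cG$, the identity of $\cG$ is a noise isomorphism. Theorem \ref{thm:chain} gives $\Sigma'\chain\Sigma$. The construction uses only Gaussian elimination.
\end{proof}

\begin{example}
Let $k\ge2$ and let $A$ act on $\Real^{k+1}$ by $Ae_1=Ae_{k+1}=0$ and $Ae_a=e_{a-1}$ for $2\le a\le k$. Let $C=0$. For $G=e_1$ the formulas give $n_{\mathrm b}=k$ and $n_{\mathrm c}=1$. For $G=e_1+e_{k+1}$ they give $n_{\mathrm b}=n_{\mathrm c}=1$. So $n_{\mathrm b}/n_{\mathrm c}$ is unbounded, and $n_{\mathrm b}$ is not determined by $A$ and the block sizes of the Kalman decomposition. Neither system satisfies the hypothesis of \cite[Theorem 5.11]{PMSD}, because the only generalized eigenspace is reached in part by the disturbance.
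\end{example}

\section{Connection with related literature}\label{sec7}

\textit{Stochastic bisimulation of linear systems.} Definition \ref{def:bis}, the conditions $(h_0)$--$(h_5)$ and the quotient by an admissible subspace are due to \cite{PMSD}. Three assertions of that paper need to be amended. Its Remark 4.12 says that $(h_0)$ is not necessary for a total relation, whereas Proposition \ref{prop:rel} shows that it is. Its Section 3 says that $\bis$ is an equivalence relation. Its Section 5 says that the minimal model is unique up to a change of coordinates, which enters the statement of its Theorem 5.8. Example \ref{ex:nontrans} refutes the last two assertions. Our proofs use none of the three.

\medskip

\textit{Other notions of bisimulation.} By \eqref{eq:bar}, $\bis$ asks for a common quotient, while the proof of Theorem \ref{thm:chain} shows that $\chain$ asks for a common system of which both are quotients. The distinction between these two diagrams is familiar for labelled Markov processes \cite{DDLP}. For finitary diagrams, a different model, \cite{BDO} studies bisimilarity through invertible matrices under linear constraints. That work also proves $\exists\Real$--completeness of a variant for special linear matrices.

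\medskip

\textit{Modules.} The construction of $\theta_0$ in Lemma \ref{lem:module} is a version of the classical fact that every subgroup of the socle of a bounded abelian $p$--group is the socle of a direct summand; see \cite{Fuchs}. The same fact lies behind \eqref{eq:nb}. What Theorem \ref{thm:main} needs in addition is the simultaneous treatment of $L_1$ and $L_2$. The polar decomposition argument in Lemma \ref{lem:iso} is standard, and testing similarity through dimensions of spaces of intertwiners goes back to \cite{BG}.

\medskip

\textit{Problems on the orthogonal group.} With equalities in place of inclusions, problem \eqref{eq:incl} is tractable \cite{KMW}. In the proof of Theorem \ref{thm:hard}, the noise--free factor of $\Sigma_1$ is what allows strict inclusions. Linear optimization over Stiefel manifolds under linear constraints is known to be NP--hard \cite{LLT}. Steps 1 and 2 of our reduction use familiar devices, namely homogenization, reflections and the encoding of an operator by its graph.

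\section{Conclusions and outlook}\label{sec8}

Equivalence via stochastic bisimulation is decided by rank conditions and one orthogonal matrix acting on the disturbance. For rational data the problem is $\exists\Real$--complete, and it becomes polynomial when the number of disturbance channels is fixed or one state matrix is diagonalizable over $\mathbb{C}$. By contrast, minimal models can be computed, and the transitive closure decided, in polynomial time for all rational systems.

The exponent of the running time in Theorem \ref{thm:poly}(a) depends on $l$, and we do not know whether this can be avoided. Relations that are not total or not linear, and systems in continuous time, have not been treated here.

\end{document}
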